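# The Dini condition is sharp for the classical corrector in two-scale homogenization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct method for homogenizing the cost functional of a periodic optimal control problem rests on the classical corrector $\nabla u+\nabla_yu_1(x,x/\varepsilon)$. We determine how much continuity in $x$ this corrector requires of the coefficients $A(x,y)$. For a scalar equation in a bounded $C^2$ domain of $\mathbb R^N$, $N\ge2$, the corrector result holds for all elliptic coefficients with modulus of continuity $\omega$ in $x$, uniformly in $y$, if and only if $\int_0^1\omega(r)\,dr/r<\infty$. Sufficiency needs only measurability in $y$, involves no smoothing of the corrector, and allows isolated Lipschitz holes. Necessity is shown by jointly continuous coefficients close to the identity. In the absence of holes, the same criterion holds for any finite number of separated scales.

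**Keywords.** Homogenization; correctors; optimal control; multi-scale convergence; Dini condition.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain of class $C^2$ and let $Y=[0,1]^N$. For an open set $U$, write $M(\alpha,\beta,U)$ for the real measurable matrix fields on $U$ such that

$$A\xi\cdot\xi\ge\alpha|\xi|^2,\qquad |A\xi|\le\beta|\xi|\qquad(\xi\in\mathbb R^N),\tag{1.1}$$

where $\alpha>0$. Suppose that $A(x,y)$ and $B(x,y)$ satisfy (1.1) and are $Y$-periodic in $y$. Put $A_\varepsilon=A(x,x/\varepsilon)$ and $B_\varepsilon=B(x,x/\varepsilon)$. A control $\theta\in L^2(\Omega)$ determines a state $u_\varepsilon\in H^1_0(\Omega)$ and a cost through

$$-\operatorname{div}(A_\varepsilon\nabla u_\varepsilon)=f+\theta,\qquad J_\varepsilon(\theta)=\frac12\int_\Omega B_\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx+\frac\nu2\int_\Omega\theta^2dx .$$

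The two-scale limit of $\nabla u_\varepsilon$ is $\nabla u+\nabla_yu_1=P(x,y)\nabla u(x)$, where $u$ is the homogenized state and the matrix $P$ comes from the cell problems. To pass to the limit in $J_\varepsilon$ directly, one uses the classical corrector result

$$\lim_{\varepsilon\to0}\|\nabla u_\varepsilon-P(x,x/\varepsilon)\nabla u\|_{L^2(\Omega)}=0.\tag{1.2}$$

We ask for which coefficients (1.2) is true. The difficulty is that the cell problem defines $P(x,\cdot)$ only almost everywhere, while (1.2) evaluates it at a single point that moves with $x$.

Allaire [1, Theorem 2.6] proved (1.2) under the hypothesis that $\nabla_yu_1$ is an admissible function. This does not follow merely from the continuity of $x\mapsto P(x,\cdot)\in L^2(Y)$; see [1, §5] and [20] for admissible and inadmissible functions. Kesavan and Rajesh [12, Theorem 3.2] stated (1.2), in perforated domains, for all $A\in C(\overline\Omega,L^\infty_\#(Y))$. They used it to recover, without an adjoint equation, the limit cost of Kesavan and Saint Jean Paulin [13]. Their proof takes $u_1$ to be $C^1$ in $y$, which their hypothesis does not ensure.

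Later work on rough coefficients changes the corrector instead. Cioranescu, Damlamian and Griso [5] average it over cells. Pastukhova and Tikhomirov [16], Niu, Shen and Xu [15] and Senik [17–19] smooth it in the slow variable, even when $A$ is Lipschitz in $x$. The reason given in [17, 18] is that the classical corrector may fail to be square integrable, or even measurable. For scalar equations with $A=A(y)$, the smoothing is known to be unnecessary [22]. We know of no such result for general $A(x,y)$ that is only measurable in $y$.

In this paper we show that the exact threshold is the Dini condition on the modulus of continuity $\omega$ of $A$ in the slow variable:

$$D(t):=\int_0^t\frac{\omega(r)}r\,dr<\infty .\tag{1.3}$$

If (1.3) holds, then $x/\varepsilon$ is a Lebesgue point of $P(x,\cdot)$ for almost every $x$, and (1.2) is true with this value (Theorems 3.2 and 3.3). No regularity in $y$ is needed, and isolated Lipschitz holes are allowed. The matrix $P(x,x/\varepsilon)$ differs from its cellwise frozen version by $O(D(\varepsilon))$ in $L^p$ for some $p>2$. This order is optimal over the class (Theorem 4.2).

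If (1.3) fails, we construct a symmetric $A$, close to the identity and with modulus $\omega$ in both variables, for which (1.2) fails for every nonzero right-hand side, even in measure (Theorem 4.1 and Corollary 4.1). In this example $P$ is smooth near all the points where it is evaluated, so the failure is not a matter of choosing a representative. In particular, Lemma 3.1 and Theorem 3.2 of [12] do not hold for all continuous coefficients. The convergence of the costs in [12, Theorem 3.3] remains true (Remark 3.1).

The main tool is a pointwise gradient estimate for arbitrary measurable elliptic coefficients (§2). It says that almost every point tolerates all Dini perturbations centred at that point, just as if the coefficients were constant. Finally, §5 treats several scales in the absence of holes.

## 2. Gradient estimates at almost every point

We write $\|g\|_{q,U}$ for the $L^q(U)$ norm, and put

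$$[g]_{q,U}=|U|^{-1/q}\|g\|_{q,U},\qquad [g]_U=[g]_{2,U}.$$

Cubes have sides parallel to the axes, and $\kappa Q$ is the concentric dilate of $Q$. In this section constants depend only on $N,\alpha,\beta$.

**DEFINITION 2.1.** A function $h\in H^1(U)$ is *$a$-harmonic* in $U$ if $\operatorname{div}(a\nabla h)=0$ there. A point $z$ is a *Lebesgue point* of $g$ if $[g-c]_{B(z,r)}\to0$ as $r\to0$ for some constant $c$. We then write $g(z)=c$. □

We use the estimate of Meyers [14]. There is $p>2$ such that, if $\kappa>1$, $a\in M(\alpha,\beta,\kappa Q)$ and $w\in H^1(\kappa Q)$ solves $\operatorname{div}(a\nabla w)=\operatorname{div}F$, then

$$[\nabla w]_{p,Q}\le C_\kappa\big([\nabla w]_{\kappa Q}+[F]_{p,\kappa Q}\big).\tag{2.1}$$

Fix an open cube $Q$ and $a\in M(\alpha,\beta,3Q)$. We first show that a single function dominates the gradients of all solutions. The idea behind this, that $a$-harmonic functions are nearly finite dimensional in the interior, is used by Babuška and Lipton [4]. An $L^2$ statement of the same kind is Lemma 2 of Conlon, Giunti and Otto [7].

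**Lemma 2.1.** *There is $H\ge0$ with $[H]_{p,\frac32Q}\le C$ such that every $h$ which is $a$-harmonic in $3Q$ satisfies $|\nabla h|\le H\,[\nabla h]_{3Q}$ a.e. in $\frac32Q$.*

*Proof.* By scaling, let $Q$ have side $1$. Let $\mathcal H(U)\subset L^2(U)^N$ be the Hilbert space of gradients of $a$-harmonic functions in a cube $U$. Consider the restriction map $\mathcal R:\mathcal H(U)\to\mathcal H(U')$, where $2Q\subset U'\subset U\subset3Q$ are concentric cubes whose sides differ by $1/(2N)$.

Divide $U$ into $m^N$ equal cubes. The requirement that $h$ have the same mean $c$ on all of them defines a subspace of $\mathcal H(U)$ of codimension less than $m^N$. On this subspace the inequalities of Caccioppoli and Poincaré give

$$\|\nabla h\|_{2,U'}\le C\|h-c\|_{2,U}\le Cm^{-1}\|\nabla h\|_{2,U}.$$

So the singular values of $\mathcal R$ satisfy $s_n(\mathcal R)\le Cn^{-1/N}$.

The restriction from $3Q$ to $2Q$ is a product of $2N$ such maps. Since $s_{m+n-1}(\mathcal R\mathcal R')\le s_m(\mathcal R)s_n(\mathcal R')$, its singular values satisfy $s_n\le Cn^{-2}$. Its singular value decomposition reads

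$$\nabla h|_{2Q}=\sum_ns_n\langle\nabla h,\varphi_n\rangle\psi_n,$$

with unit vectors $\varphi_n\in\mathcal H(3Q)$ and $\psi_n\in\mathcal H(2Q)$. By (2.1), $\|\psi_n\|_{p,\frac32Q}\le C$. Take $H=3^{N/2}\sum_ns_n|\psi_n|$. □

Subdivide $Q$ dyadically, and discard the null set formed by the boundaries of the subcubes. Let $Q_j(z)$ be the cube of generation $j$ containing $z$, and put $U_j=U_j(z)=3Q_j(z)$. These cubes decrease, $U_0=3Q$, and $U_j$ is comparable to a ball centred at $z$. For $j\le k$ define

$$\Lambda_{jk}(z)=\sup\big\{[\nabla h]_{U_k}:\ h\text{ is $a$-harmonic in }U_j,\ [\nabla h]_{U_j}\le1\big\},\qquad\Lambda_j=\sup_{k\ge j}\Lambda_{jk}.$$

The function $\Lambda_{jk}$ is constant on each cube of generation $k$, and $\Lambda_{kk}=1$.

We shall use the following fact twice. Suppose that $z$ is a Lebesgue point of each $g_m$ and that

$$\lim_{m\to\infty}\limsup_{k\to\infty}\,[g-g_m]_{U_k(z)}=0.\tag{2.2}$$

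Then $g_m(z)$ is a Cauchy sequence, and $z$ is a Lebesgue point of $g$ with $g(z)=\lim g_m(z)$.

**Lemma 2.2.** *For each cube $Q'$ of generation $j$ we have $[\Lambda_j]_{p,Q'}\le C$. Moreover, there is a null set $Z$ such that each $z\in Q\setminus Z$ is a Lebesgue point of $\nabla h$ for every $j$ and every $h$ which is $a$-harmonic in $U_j(z)$.*

*Proof.* Let $H$ be given by Lemma 2.1 for $Q'$, extended by zero, and let $z\in Q'$. If $k\le j+1$, then $\Lambda_{jk}\le2^{N/2}$. If $k\ge j+2$, then $U_k\subset\frac32Q'$, so $\Lambda_{jk}\le[H]_{U_k}$. Hence $\Lambda_j^2\le C+C\mathcal M(H^2)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. As $p/2>1$, the first assertion follows.

For each dyadic $Q'$ choose a countable dense subset of $\mathcal H(3Q')$. Put into $Z$ the points of $Q'$ which fail to be Lebesgue points of some element of this subset. Add the dyadic boundaries and the points where some $\Lambda_j$ is infinite. Since $\sup_{k\ge j}[g]_{U_k}\le\Lambda_j(z)[g]_{U_j}$ for $g\in\mathcal H(U_j)$, the second assertion follows from (2.2). □

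We can now prove the main estimate. Its essential feature is that $G$ does not depend on the perturbed coefficient $b$, so a different $b$ may be used at each point $z$.

**Theorem 2.1.** *Let $\eta_0\ge\eta_1\ge\dots>0$ and $S=\sum_j\eta_j<\infty$. There is a measurable function $G:Q\to[0,\infty]$, depending only on $a$ and $(\eta_j)$, with*

$$[G]_{p,Q}\le Ce^{CS}$$

*and with the following property. Let $G(z)<\infty$, and let $b$ be a measurable matrix field such that*

$$|b-a|\le\eta_j\quad\text{a.e. in }U_j(z),\qquad j=0,1,\dots\tag{2.3}$$

*Let $w$ be $b$-harmonic and $h$ be $a$-harmonic in $3Q$. Then $z$ is a Lebesgue point of $\nabla w$ and of $\nabla h$, and*

$$|\nabla w(z)-\nabla h(z)|\le G(z)\big([\nabla w-\nabla h]_{3Q}+S[\nabla w]_{3Q}\big).\tag{2.4}$$

*Proof.* We telescope harmonic replacements, as in the perturbative proof of the Schauder estimates (cf. [21]). Let $z\notin Z$ and assume (2.3). Put $d_j=[\nabla w]_{U_j}$. Let $h_j$ be $a$-harmonic in $U_j$ with $w-h_j\in H^1_0(U_j)$. Since

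$$\operatorname{div}\big(a\nabla(w-h_j)\big)=\operatorname{div}\big((a-b)\nabla w\big),$$

we have

$$[\nabla(w-h_j)]_{U_j}\le\eta_jd_j/\alpha.\tag{2.5}$$

Also $|U_{j-1}|=2^N|U_j|$. So, with $C_1=3\cdot2^{N/2}/\alpha$,

$$[\nabla(w-h_j)]_{U_j}+[\nabla(h_j-h_{j-1})]_{U_j}\le C_1\eta_{j-1}d_{j-1}\qquad(j\ge1).$$

For $k>m$, write $w-h_m=\sum_{j=m+1}^k(h_j-h_{j-1})+(w-h_k)$ in $U_k$. The function $h_j-h_{j-1}$ is $a$-harmonic in $U_j$. Therefore

$$[\nabla(w-h_m)]_{U_k}\le C_1\sum_{j=m+1}^k\eta_{j-1}\Lambda_{jk}(z)\,d_{j-1}.\tag{2.6}$$

Define functions on $Q$ by $G_0=1$ and

$$G_k=(1+S/\alpha)\Lambda_{0k}+C_1\sum_{j=1}^k\eta_{j-1}\Lambda_{jk}G_{j-1}\qquad(k\ge1).$$

They depend on neither $b$ nor $w$. By (2.5), (2.6) with $m=0$, and induction, $d_k\le G_k(z)d_0$.

Again by induction, $G_k$ is constant on each cube of generation $k$. In particular $G_{j-1}$ is constant on each cube over which Lemma 2.2 averages $\Lambda_j$. Summing over these cubes gives

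$$[\Lambda_jG_{j-1}]_{p,Q}\le C[G_{j-1}]_{p,Q},\tag{2.7}$$

so the product loses no integrability. Hence

$$[G_k]_{p,Q}\le C(1+S)+C\sum_{j<k}\eta_j[G_j]_{p,Q}.$$

The discrete Gronwall inequality yields $[G_k]_{p,Q}\le Ce^{CS}$ for all $k$. By (2.7), the function

$$\Gamma=C_1\sum_{j\ge1}\eta_{j-1}\Lambda_jG_{j-1}$$

satisfies $[\Gamma]_{p,Q}\le CSe^{CS}$. Set $G=(1+1/\alpha)\Lambda_0+\Gamma/S$ outside $Z$, and $G=\infty$ on $Z$.

Now let $G(z)<\infty$. The right side of (2.6) is at most $d_0$ times a tail of the convergent series $\Gamma(z)$. By Lemma 2.2 and (2.2), $z$ is a Lebesgue point of $\nabla w$. Taking $m=0$ gives $|\nabla w(z)-\nabla h_0(z)|\le\Gamma(z)d_0$. Finally $h_0-h$ is $a$-harmonic in $3Q$, so (2.5) gives

$$|\nabla h_0(z)-\nabla h(z)|\le\Lambda_0(z)\big([\nabla w-\nabla h]_{3Q}+Sd_0/\alpha\big).$$

Adding the last two estimates proves (2.4). □

## 3. Convergence of correctors

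By a *modulus* we mean a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ which vanishes only at $0$. It is *Dini* if (1.3) holds. By concavity $\omega(r)/r$ is nonincreasing, and so

$$\omega(\kappa r)\le\kappa\,\omega(r),\qquad D(\kappa r)\le\kappa D(r)\quad(\kappa\ge1),\qquad\sum_{j\ge0}\omega(2^{-j}r)\le CD(r).\tag{3.1}$$

**DEFINITION 3.1.** The class $\mathcal A_\omega$ consists of the matrices $A(x,y)$ on $\mathbb R^N\times\mathbb R^N$ which are measurable and $Y$-periodic in $y$ and which, for some $\alpha,\beta,L$, satisfy (1.1) and

$$|A(x,y)-A(x',y)|\le L\,\omega(|x-x'|).\qquad\square$$

Let $T$ be an open set with Lipschitz boundary, possibly empty, such that $\overline T\subset(0,1)^N$ and $Y^*=Y\setminus\overline T$ is connected. Put

$$E=\mathbb R^N\setminus(\overline T+\mathbb Z^N),\qquad\lambda=|Y^*|,\qquad\Omega_\varepsilon=\Omega\cap\varepsilon E.$$

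A tilde denotes extension by zero. As in [12], we impose a Neumann condition on the holes whose closure lies in $\Omega$, and a Dirichlet condition on the rest of $\partial\Omega_\varepsilon$. Thus let $V_\varepsilon$ be the closure in $H^1(\Omega_\varepsilon)$ of the functions of $C_c^\infty(\Omega)$ which vanish near all the other holes. The state $u_\varepsilon\in V_\varepsilon$ is defined by

$$\int_{\Omega_\varepsilon}A_\varepsilon\nabla u_\varepsilon\cdot\nabla v\,dx=\int_{\Omega_\varepsilon}f_\varepsilon v\,dx\qquad(v\in V_\varepsilon).\tag{3.2}$$

We assume that $\tilde f_\varepsilon\rightharpoonup\lambda f$ weakly in $L^2(\Omega)$. The control is included in $f_\varepsilon$.

For each $x$, let $X^i(x,\cdot)\in H^1_\#(Y^*)$ be the solution with mean zero of

$$\int_{Y^*}A(x,y)(e^i+\nabla_yX^i)\cdot\nabla\phi\,dy=0\qquad(\phi\in H^1_\#(Y^*)).$$

Define $Pe^i=e^i+\nabla_yX^i$ for $y\in E$ and $P=0$ in the holes, and put $A_0(x)=\int_YAP\,dy$. The energy estimate gives

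$$\|P(x,\cdot)\|_{2,Y}\le C,\qquad\|P(x,\cdot)-P(x',\cdot)\|_{2,Y}\le C\omega(|x-x'|).\tag{3.3}$$

So the homogenized matrix $A_0$, which is uniformly elliptic, has modulus $C\omega$. Let $u\in H^1_0(\Omega)$ solve $-\operatorname{div}(A_0\nabla u)=\lambda f$. We recall the basic homogenization theorem.

**Theorem 3.1** ([1, Theorem 2.9], [12, §3]). *Let $\omega$ be any modulus and $A\in\mathcal A_\omega$. Then $\widetilde{\nabla u_\varepsilon}$ two-scale converges to $P\nabla u$, with test functions in $C(\overline\Omega,L^\infty_\#(Y))$. Moreover,*

$$\int_{\Omega_\varepsilon}f_\varepsilon u_\varepsilon\,dx\to\lambda\int_\Omega fu\,dx=\int_\Omega\int_YAP\nabla u\cdot P\nabla u\,dy\,dx.\qquad\square$$

The last convergence comes from Rellich's theorem, since the $u_\varepsilon$ have extensions bounded in $H^1_0(\Omega)$ [6]. No regularity of $u_1$ is involved.

From now on, $P(x,y)$ means the limit of the averages of $P(x,\cdot)$ over $B(y,r)$ as $r\to0$, and $0$ if the limit does not exist. These averages are continuous in $(x,y,r)$ by (3.3), so $P$ is a Borel function. We compare the classical corrector matrix with its frozen version:

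$$P_\varepsilon(x)=P(x,x/\varepsilon),\qquad P^\flat_\varepsilon(x)=P(\varepsilon k,x/\varepsilon)\quad\text{for }x\in Y_\varepsilon^k:=\varepsilon(k+Y),\ k\in\mathbb Z^N.$$

**Theorem 3.2.** *Let $\omega$ be Dini, $A\in\mathcal A_\omega$ and $0<\varepsilon\le1$. Then $x/\varepsilon$ is a Lebesgue point of $P(x,\cdot)$ for almost every $x$. There are $p>2$, $\sigma\in(0,1)$ and $C$, depending only on $N,\alpha,\beta,L,T$ and $D(1)$, such that for all cells and all balls*

$$[P_\varepsilon-P^\flat_\varepsilon]_{p,Y_\varepsilon^k}\le CD(\varepsilon),\qquad[P_\varepsilon]_{p,Y_\varepsilon^k}\le C,\tag{3.4}$$

$$[P_\varepsilon]_{B(x,r)}\le C(1+\varepsilon/r)^{1-\sigma}.\tag{3.5}$$

*Proof.* Replacing $A(x,y)$ by $A(x+\varepsilon k,y)$, we may work in the cell $k=0$. Fix $i$ and put

$$a(y)=A(\varepsilon y,y),\qquad a_z(y)=A(\varepsilon z,y),\qquad w_z(y)=y_i+X^i(\varepsilon z,y).$$

Then $\int_Ea_z\nabla w_z\cdot\nabla\phi\,dy=0$ for all compactly supported Lipschitz functions $\phi$ on $\mathbb R^N$, and

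$$|a_z(y)-a(y)|\le L\,\omega(\varepsilon|y-z|).\tag{3.6}$$

So every frozen coefficient $a_z$ is a Dini perturbation, centred at $z$, of the one measurable coefficient $a$. We must compare $P_\varepsilon(\varepsilon z)e^i=\nabla w_z(z)$ with $P_\varepsilon^\flat(\varepsilon z)e^i=\nabla w_0(z)$ for $z\in Y^*$.

*Step 1: interior cubes.* Fix a cube $Q$, independent of $\varepsilon$, with $4Q\subset E$. For $z\in Q$, the coefficient $b=a_z$ satisfies (2.3) with $\eta_j=C\omega(2^{-j}\varepsilon)$. By (3.1), $S\le CD(\varepsilon)$. By (3.3),

$$[\nabla w_z]_{4Q}\le C,\qquad[\nabla w_z-\nabla w_0]_{4Q}\le C\omega(\varepsilon).$$

Let $h$ be $a$-harmonic in $3Q$ with $w_0-h\in H_0^1(3Q)$. Then

$$\operatorname{div}\big(a\nabla(w_0-h)\big)=\operatorname{div}\big((a-a_0)\nabla w_0\big).$$

Here $|a-a_0|\le C\omega(\varepsilon)$, and $[\nabla w_0]_{p,2Q}\le C$ by (2.1). The energy estimate and (2.1) therefore give

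$$[\nabla w_0-\nabla h]_{3Q}+[\nabla w_0-\nabla h]_{p,Q}\le C\omega(\varepsilon).$$

By Theorem 2.1, almost every $z\in Q$ is a Lebesgue point of $\nabla w_z$, and $|\nabla w_z(z)-\nabla h(z)|\le CD(\varepsilon)G(z)$. Hence

$$\Big(\int_Q|\nabla w_z(z)-\nabla w_0(z)|^pdz\Big)^{1/p}\le CD(\varepsilon),\qquad\|\nabla w_0\|_{p,Q}\le C.\tag{3.7}$$

Next let $Q'\subset Q$ be a cube of side $\rho$. The De Giorgi–Nash theorem and Caccioppoli's inequality give $[\nabla w_z]_{3Q'}\le C\rho^{\sigma-1}$ for some $\sigma\in(0,1)$. Applying Theorem 2.1 in $Q'$ with $h=0$, we obtain

$$\int_{Q'}|\nabla w_z(z)|^2dz\le C\rho^{N-2+2\sigma}.\tag{3.8}$$

*Step 2: the boundary of the hole.* For each point of $\partial T$, choose a cube $Q$ centred at $0$ and a bi-Lipschitz chart $\Phi$ on $4Q$ which sends $0$ to that point, with $\Phi(y)\in E$ exactly when $y_N>0$. For $y_N>0$ put

$$\hat w=w\circ\Phi,\qquad\hat b=|\det\Phi'|\,(\Phi')^{-1}(b\circ\Phi)(\Phi')^{-T}.$$

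Let $J$ be the reflection in $\{y_N=0\}$, and extend by $\hat w(Jy)=\hat w(y)$ and $\hat b(Jy)=J\hat b(y)J$. Then $\hat w_z$ is $\hat a_z$-harmonic in all of $4Q$. The new ellipticity constants depend only on $\alpha,\beta$ and $\Phi$.

If $z_N>0$ and $y_N<0$, then $|Jy-z|\le|y-z|$. So (3.6) gives

$$|\hat a_{\Phi(z)}(y)-\hat a(y)|\le C\omega(\varepsilon|y-z|)\qquad(y\in4Q,\ z\in Q,\ z_N>0).$$

Step 1 now applies to the family $\hat w_{\Phi(z)}$ and to $\hat w_0$, with $z$ restricted to $z_N>0$. Changing variables back, we get the analogues of (3.7) and (3.8) in $\Phi(Q)\cap E$. The Lebesgue point property also transfers whenever $\Phi(z)$ is a Lebesgue point of the bounded matrix $(\Phi^{-1})'$. This is the case for almost every $z$.

*Step 3.* Finitely many of the sets $Q$ and $\Phi(Q)$ cover $\overline{Y^*}$; take the smallest of the corresponding exponents $p$ and $\sigma$. Then (3.7) gives (3.4). For $r\le\varepsilon$ a ball meets boundedly many cells, and (3.8) gives (3.5). For $r\ge\varepsilon$, (3.5) follows from (3.4). □

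Since the data are only square integrable, $\nabla u$ need not be bounded. The next lemma deals with this.

**Lemma 3.1.** *Let $A_0$ be uniformly elliptic and Dini continuous, and let $v\in H_0^1(\Omega)$ solve $-\operatorname{div}(A_0\nabla v)=F$. Let $p>2$ and $0<\sigma<1$, and let $\Pi$ be a matrix field with*

$$\|\Pi\|_{p,\Omega}\le C_0,\qquad\int_{\Omega\cap B(x,r)}|\Pi|^2\le C_0r^{N-2+2\sigma}\quad\text{for all balls}.$$

*Then $\|\Pi\nabla v\|_{2,\Omega}\le C\|F\|_{2,\Omega}$, where $C$ depends on $\Pi$ only through $p,\sigma,C_0$. If $F$ is bounded, then $\nabla v\in L^q(\Omega)$ for all $q<\infty$.*

*Proof.* For uniformly continuous coefficients in a bounded $C^1$ domain, $\|\nabla v\|_{q,\Omega}\le C_q\|F\|_{W^{-1,q}(\Omega)}$ for $2\le q<\infty$ [3]. This gives the last assertion. If $N=2$, then $L^2\subset W^{-1,q}$, and Hölder's inequality gives the first assertion too.

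Let $N\ge3$. For Dini coefficients in a bounded domain with a uniform exterior sphere condition, the gradient of the Green function is at most $C|x-x'|^{1-N}$ [9, Theorem 3.3]. So $|\nabla v|\le C\,\mathcal IF$, where $\mathcal IF(x)=\int_\Omega|x-x'|^{1-N}|F(x')|\,dx'$. Since $|x|^{\sigma-N}$ is locally integrable, the Cauchy–Schwarz inequality gives

$$(\mathcal IF(x))^2\le C\int_\Omega|x-x'|^{2-N-\sigma}|F(x')|^2dx'.$$

Summing over dyadic annuli, we find $\int_\Omega|x-x'|^{2-N-\sigma}|\Pi(x)|^2dx\le C$ for each $x'$. Hence

$$\int_\Omega|\Pi|^2(\mathcal IF)^2dx\le C\|F\|^2_{2,\Omega},\tag{3.9}$$

which proves the lemma. Note that the proof of (3.9) is also valid for $N=2$. □

We now obtain the corrector result.

**Theorem 3.3.** *Let $\omega$ be Dini and $A\in\mathcal A_\omega$. Let $u_\varepsilon$ solve (3.2), where $\tilde f_\varepsilon\rightharpoonup\lambda f$ in $L^2(\Omega)$. Then*

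$$\lim_{\varepsilon\to0}\big\|\widetilde{\nabla u_\varepsilon}-P_\varepsilon\nabla u\big\|_{2,\Omega}=0.$$

*Proof.* Write $g_\varepsilon=\widetilde{\nabla u_\varepsilon}$. We begin with the energy argument of [1, 12]. Let $\Psi(x,y)$ be a continuous vector field on $\overline\Omega\times\mathbb R^N$, periodic in $y$, and put $\Psi_\varepsilon=\Psi(x,x/\varepsilon)$. By (1.1) and (3.2),

$$\alpha\|g_\varepsilon-\Psi_\varepsilon\|^2_{2,\Omega}\le\int_{\Omega_\varepsilon}f_\varepsilon u_\varepsilon-\int_\Omega g_\varepsilon\cdot(A_\varepsilon+A_\varepsilon^T)\Psi_\varepsilon+\int_\Omega A_\varepsilon\Psi_\varepsilon\cdot\Psi_\varepsilon .$$

By Theorem 3.1, the right side tends to $\int_\Omega\int_YA(P\nabla u-\Psi)\cdot(P\nabla u-\Psi)$. Thus

$$\limsup_{\varepsilon\to0}\|g_\varepsilon-\Psi_\varepsilon\|_{2,\Omega}\le C\|P\nabla u-\Psi\|_{2,\Omega\times Y}.\tag{3.10}$$

Let $P^\delta$ be a mollification of $P$ in $y$. By (3.3), $P^\delta$ is jointly continuous. Also, as $\delta\to0$,

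$$\gamma_\delta:=\sup_x\|P(x,\cdot)-P^\delta(x,\cdot)\|_{2,Y}\to0,$$

where $x$ ranges over a compact neighbourhood of $\overline\Omega$. Integrating cell by cell and using the uniform continuity of $P^\delta$, we get

$$\limsup_{\varepsilon\to0}\|P_\varepsilon^\flat-P^\delta(x,x/\varepsilon)\|_{2,\Omega}\le C\gamma_\delta .$$

Take $\Psi=P^\delta\phi$ in (3.10), with $\phi\in C(\overline\Omega)^N$, and let $\delta\to0$. Since $P_\varepsilon-P^\flat_\varepsilon\to0$ in $L^2(\Omega)$ by (3.4), we obtain

$$\limsup_{\varepsilon\to0}\|g_\varepsilon-P_\varepsilon\phi\|_{2,\Omega}\le C\|\nabla u-\phi\|_{2,\Omega}.\tag{3.11}$$

Finally let $F$ be bounded, let $v$ be as in Lemma 3.1, and put $q=2p/(p-2)$. By (3.4) and (3.5), the lemma applies to $\Pi=P_\varepsilon$ uniformly in $\varepsilon$. Applying it to $u-v$, and using Hölder's inequality for $P_\varepsilon(\nabla v-\phi)$, we deduce from (3.11) that

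$$\limsup_{\varepsilon\to0}\|g_\varepsilon-P_\varepsilon\nabla u\|_{2,\Omega}\le C\|\lambda f-F\|_{2,\Omega}+C\|\nabla v-\phi\|_{q,\Omega}.$$

The right side is made arbitrarily small by choosing first $F$ and then $\phi$. □

*Remark 3.1.* The estimate (3.10) does not use the Dini condition. Let $B\in C(\overline\Omega,L^\infty_\#(Y))$. Approximating $P\nabla u$ by continuous fields $\Psi$, we see that for every modulus

$$\int_{\Omega_\varepsilon}B_\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx\to\int_\Omega\int_YBP\nabla u\cdot P\nabla u\,dy\,dx .$$

This is Theorem 3.3 of [12]. Under the Dini condition, the cost computed from the classical corrector $P_\varepsilon\nabla u$ has the same limit. We show in §4 that otherwise it need not. □

Theorem 3.2 also removes the smoothing from the gradient estimate of [15].

**COROLLARY 3.1.** *Let $T=\emptyset$, $f_\varepsilon=f$ and $A\in\mathcal A_\omega$ with $\omega(r)=\min(r,1)$. Then, for $0<\varepsilon<1$,*

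$$\|\nabla u_\varepsilon-P_\varepsilon\nabla u\|_{2,\Omega}\le C\varepsilon^{1/2}\|f\|_{2,\Omega}.$$

*Proof.* Let $\|f\|_{2,\Omega}=1$. As $A_0$ is Lipschitz, $u$ has an extension bounded in $H^2(\mathbb R^N)$. So the $L^2$ norm of $\nabla u$ on a layer of width $C\varepsilon$ about $\partial\Omega$ is $O(\varepsilon^{1/2})$.

Let $\rho_\varepsilon\in C_c^\infty(\Omega)$ be a cut-off equal to $0$ within distance $3\varepsilon$ of $\partial\Omega$ and to $1$ beyond distance $4\varepsilon$, with $|\nabla\rho_\varepsilon|\le C/\varepsilon$. Then $g=\rho_\varepsilon\nabla u$ satisfies $\varepsilon\|g\|_{H^1}\le C\varepsilon^{1/2}$. For a standard mollifier $\varphi_\varepsilon$ supported in $B(0,\varepsilon/2)$, put

$$\mathcal S_\varepsilon F(x)=\int F(z,x/\varepsilon)\varphi_\varepsilon(x-z)\,dz.$$

Theorem 3.1 of [15] states that $\|u_\varepsilon-u-\varepsilon\mathcal S_\varepsilon(X\cdot g)\|_{H^1(\Omega)}\le C\varepsilon^{1/2}$. On a cell $Q=Y_\varepsilon^k$, Jensen's inequality gives

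$$\|\mathcal S_\varepsilon F\|^2_{2,Q}\le C\int_{3Q}\|F(z,\cdot)\|_{2,Y}^2\,dz.\tag{3.12}$$

We have $\varepsilon\nabla\mathcal S_\varepsilon(X\cdot g)=\mathcal S_\varepsilon((P-I)g)+\varepsilon\mathcal S_\varepsilon(\nabla_x(X\cdot g))$. So (3.3) and (3.12) yield

$$\|\nabla u_\varepsilon-\nabla u-\mathcal S_\varepsilon((P-I)g)\|_{2,\Omega}\le C\varepsilon^{1/2}.$$

Let $\bar g$ be the mean of $g$ over $3Q$. Then $|g-\bar g|\le C\,\mathcal I|\nabla g|$, with the potential taken over $3Q$. Rescale $Q$ to unit size and use (3.5) and (3.9). This gives

$$\|(P_\varepsilon-I)(g-\bar g)\|_{2,Q}\le C\varepsilon\|\nabla g\|_{2,3Q}.\tag{3.13}$$

By (3.12), (3.3) and (3.4), in which now $D(\varepsilon)=\varepsilon$,

$$\|\mathcal S_\varepsilon((P-I)g)-(P_\varepsilon^\flat-I)\bar g\|_{2,Q}+\|(P^\flat_\varepsilon-P_\varepsilon)\bar g\|_{2,Q}\le C\varepsilon\|g\|_{H^1(3Q)}.$$

Summing over the cells, we may replace $\mathcal S_\varepsilon((P-I)g)$ by $(P_\varepsilon-I)g$ with error $O(\varepsilon^{1/2})$. Finally, apply (3.4), and (3.13) with $\nabla u$ in place of $g$, on the cells within $4\varepsilon$ of $\partial\Omega$. This gives $\|(P_\varepsilon-I)(\nabla u-g)\|_{2,\Omega}\le C\varepsilon^{1/2}$ and completes the proof. □

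## 4. Necessity of the Dini condition

In this section $T=\emptyset$ and $f_\varepsilon=f$. We place in the cell a small inclusion which magnifies the field at its centre and leaves the field outside unchanged. We then let the centre follow the point $x/\varepsilon$.

Radial coefficients with singular solutions go back to Meyers [14]. Continuous ones with unbounded gradients were constructed by Jin, Maz'ya and Van Schaftingen [11]. The superposition of inclusions which do not disturb the outer field is the idea of Hashin and Shtrikman [10].

**Lemma 4.1.** *There is $c_0=c_0(N)>0$ with the following property. Let $\omega$ be a modulus, $0<\varepsilon\le1$, $0<R\le1/8$ and $|\tau|<c_0RD(\varepsilon)$. (Thus $\tau$ is arbitrary if $\omega$ is not Dini.) Then there are a symmetric matrix field $\Sigma(\zeta,y)$ and a vector field $W(\zeta,y)$, smooth on $[0,1]\times\mathbb R^N$ and vanishing when $\zeta=0$ or $|y|\ge R$, such that:*

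(a) $\operatorname{div}_y\big((I+\Sigma)(e^i+\nabla_yW^i)\big)=0$ *for each $i$;*

(b) $\Sigma=0$ *and* $W=(e^{\zeta\tau}-1)y$ *near $y=0$;*

(c) $|\Sigma|\le\omega(\varepsilon R)$ *and* $|\Sigma(\zeta,y)-\Sigma(\zeta',y')|\le\omega(\varepsilon|y-y'|)+\omega(\varepsilon R)|\zeta-\zeta'|$.

*Proof.* Put $m(s)=\omega(\varepsilon e^s)$. This function is nondecreasing and $m(s+1)\le e\,m(s)$. Let $\varrho$ be a mollifier supported in $[-1,1]$. For $s_0\le\log R-1$ and a small $\kappa=\kappa(N)>0$, let

$$\psi(s)=\pm\kappa\int_s^\infty\varrho*\big(m\mathbf 1_{[s_0,\log R-1]}\big).$$

Then $\psi=0$ for $s\ge\log R$, and $|\psi'|+|\psi''|+|\psi'''|\le C\kappa m$. Near $-\infty$, $\psi$ equals the constant $\pm\kappa\int_{s_0}^{\log R-1}m$. As $s_0$ decreases to $-\infty$, this integral increases from $0$ to $D(\varepsilon R/e)\ge RD(\varepsilon)/e$. So, with $c_0=\kappa/e$, we can choose the sign and $s_0$ so that the constant is $\tau$.

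With $s=\log|y|$, define

$$W=(e^{\zeta\psi(s)}-1)y,\qquad\Sigma=b\Big(I-\frac{y\otimes y}{|y|^2}\Big),\qquad b=\frac{N\zeta\psi'+\zeta^2\psi'^2+\zeta\psi''}{N-1}.$$

Then (b) holds. A function $g(s)y_i/|y|$ is $(I+\Sigma)$-harmonic away from the origin exactly when

$$g''+(N-2)g'=(N-1)(1+b)g.$$

By the choice of $b$, this equation is satisfied by $g=e^{s+\zeta\psi}$. Together with (b), this proves (a).

Since $m\le1$, we can fix $\kappa$ so small that

$$|\Sigma|+|\partial_\zeta\Sigma|+|y||\nabla_y\Sigma|\le\tfrac16\,\omega(\varepsilon|y|).$$

This gives the bound on $|\Sigma|$ and the dependence on $\zeta$ in (c). For the dependence on $y$, let $d=|y-y'|$. If $|y|\le2d$, then

$$|\Sigma(\zeta,y)|+|\Sigma(\zeta,y')|\le\tfrac13\omega(3\varepsilon d)\le\omega(\varepsilon d).$$

Otherwise the segment from $y$ to $y'$ stays outside $B(0,d)$. There $|\nabla_y\Sigma|\le\omega(\varepsilon d)/d$, because $\omega(r)/r$ is nonincreasing. This proves (c). □

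We extend $\Sigma$ and $W$ periodically in $y$ from $[-\frac12,\frac12]^N$. As $R\le1/8$, properties (a) and (c) are preserved.

**Theorem 4.1.** *Suppose that the modulus $\omega$ is not Dini. Let $1\ge\varepsilon_1>\varepsilon_2>\dots\to0$, let $t_1,t_2,\dots$ be arbitrary positive numbers, and let $0<\delta\le1/4$. There is a symmetric matrix $A(x,y)$, periodic in $y$, such that:*

(i) $|A-I|\le\delta$ *and* $|A(x,y)-A(x',y')|\le4\,\omega(|x-x'|+|y-y'|)$;

(ii) *the homogenized matrix is $A_0\equiv I$;*

(iii) *for each $j$, both $A$ and $P$ are $C^\infty$ in a neighbourhood of $\{(x,x/\varepsilon_j):x\in\mathbb R^N\}$;*

(iv) $P(x,x/\varepsilon_j)=t_jI$ *on sets $K_j\subset\Omega$ which satisfy*

$$\liminf_{j\to\infty}\int_{K_j}\varphi\,dx\ge(1-\delta)\int_\Omega\varphi\,dx\qquad\text{for all }0\le\varphi\in L^1(\Omega).$$

*Proof. Step 1: the construction.* We use one inclusion for each $j$, and switch it off when it approaches an earlier one. Write $\|y\|=\operatorname{dist}(y,\mathbb Z^N)$. Fix a smooth function $\vartheta:[0,\infty)\to[0,1]$ equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Given radii $R_1,\dots,R_{j-1}\le1/8$, put

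$$\zeta_j(x)=\prod_{l<j}\vartheta\Big(\frac{\|x/\varepsilon_j-x/\varepsilon_l\|}{R_l}\Big),\qquad\zeta_1=1.$$

This function is smooth and Lipschitz. Let $m_j=1/\varepsilon_{j+1}-1/\varepsilon_j$ and $d=\operatorname{diam}\Omega$. Choose $R_j\le2^{-j}/8$, smaller than the earlier radii, such that

$$\omega(R_j)\le\delta,\qquad\varepsilon_jR_j\operatorname{Lip}(\zeta_j)\le1,\qquad\big(6R_j(1+d+2/m_j)\big)^N\le\delta2^{-j}.\tag{4.1}$$

However small $R_j$ is, Lemma 4.1 applies with $\varepsilon=\varepsilon_j$, $R=R_j$ and $\tau=\log t_j$, because $\omega$ is not Dini. Let $\Sigma_j(x,y)$ and $W_j(x,y)$ be the resulting fields evaluated at $(\zeta_j(x),\,y-x/\varepsilon_j)$. Define

$$A=I+\sum_j\Sigma_j,\qquad X=\sum_jW_j.$$

The $j$th terms vanish unless $\zeta_j(x)\ne0$ and $(x,y)$ lies in the open set

$$O_j=\{(x,y):\|y-x/\varepsilon_j\|<R_j\}.$$

If $l<j$ and $\zeta_j(x)\ne0$, then $\|x/\varepsilon_j-x/\varepsilon_l\|>2R_l$. So the $j$th terms vanish on $O_l$. In particular, at each point at most one index contributes to the sums.

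*Step 2: continuity.* By Lemma 4.1(c) and (4.1), $|\Sigma_j|\le\delta$ and

$$|\Sigma_j(x,y)-\Sigma_j(x',y')|\le\omega(|x-x'|+\varepsilon_j|y-y'|)+\omega(\varepsilon_jR_j)\min\Big(1,\frac{|x-x'|}{\varepsilon_jR_j}\Big).$$

The last term is at most $\omega(|x-x'|)$ by concavity. At most two indices contribute to $A(x,y)-A(x',y')$, so (i) follows.

*Step 3: the cell problem.* Fix $x$. Testing Lemma 4.1(a) with $W^i_j$ gives

$$(1-\delta)\|\nabla_yW_j^i\|_{2,Y}\le\|\Sigma_j\|_{2,Y}\le CR_j^{N/2}.$$

Each $W_j$ has mean zero, being odd about its centre. So the series for $X$ converges in $H^1_\#(Y)$. Since the supports are disjoint,

$$A(e^i+\nabla_yX^i)=e^i+\sum_j\big\{(I+\Sigma_j)(e^i+\nabla_yW^i_j)-e^i\big\}.$$

Each term in braces is the periodic extension of a compactly supported, divergence-free field. It therefore has mean zero. Thus $X^i$ is the solution of the cell problem, and $A_0=I$. On $O_j$ the sums defining $A$ and $X$ are finite, which proves (iii).

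*Step 4: the diagonal.* Let $K_j=\{x\in\Omega:\zeta_j(x)=1\}$. If $x\in K_j$, only the $j$th terms are present near $y=x/\varepsilon_j$. So $P(x,x/\varepsilon_j)=t_jI$ by Lemma 4.1(b).

The set $\Omega\setminus K_j$ is covered by the sets

$$Z_{jl}=\{x\in\Omega:\|(1/\varepsilon_j-1/\varepsilon_l)x\|<3R_l\},\qquad l<j.$$

Since $1/\varepsilon_j-1/\varepsilon_l\ge m_l$, counting lattice points gives

$$|Z_{jl}|\le\big(6R_l(d+2/m_l)\big)^N\le\delta2^{-l}.$$

So the integral of $\varphi$ over $\bigcup_{l_0<l<j}Z_{jl}$ tends to $0$ as $l_0\to\infty$, uniformly in $j$. For each fixed $l$, periodicity gives

$$\lim_{j\to\infty}\int_{Z_{jl}}\varphi=|B(0,3R_l)|\int_\Omega\varphi\le\delta2^{-l}\int_\Omega\varphi.$$

Summing over $l\le l_0$ and letting $l_0\to\infty$ proves (iv). □

**COROLLARY 4.1.** *Take $t_j\ge2$ in Theorem 4.1, and let $f\in L^2(\Omega)$ be nonzero. Put $r_j=\nabla u_{\varepsilon_j}-P_{\varepsilon_j}\nabla u$. Then no subsequence of $(r_j)$ tends to zero in measure, and $\liminf_j\|r_j\|_{2,\Omega}/t_j>0$. Moreover,*

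$$\liminf_{j\to\infty}\int_\Omega|P_{\varepsilon_j}\nabla u|^2dx>\lim_{\varepsilon\to0}\int_\Omega|\nabla u_\varepsilon|^2dx=\int_\Omega\int_Y|P\nabla u|^2dy\,dx.\tag{4.2}$$

*Proof.* By (ii), $-\Delta u=f$. By (i) and the energy estimate,

$$\|\nabla u_\varepsilon-\nabla u\|_{2,\Omega}\le\frac\delta{1-\delta}\|\nabla u\|_{2,\Omega}\le\tfrac13\|\nabla u\|_{2,\Omega}.$$

On $K_j$ we have $(t_j-1)|\nabla u|\le|r_j|+|\nabla u_{\varepsilon_j}-\nabla u|$. Together with (iv), this gives the lower bound on $\|r_j\|_{2,\Omega}/t_j$. It also gives

$$\liminf_{j\to\infty}\big\|\min(|r_j|,|\nabla u|)\big\|_{2,\Omega}\ge\Big(\frac{\sqrt3}2-\frac13\Big)\|\nabla u\|_{2,\Omega}>0.$$

By dominated convergence, this excludes convergence in measure along any subsequence.

Finally, the left side of (4.2) is at least $3\|\nabla u\|^2_{2,\Omega}$, while the middle term is at most $\frac{16}9\|\nabla u\|^2_{2,\Omega}$. The equality is Remark 3.1. □

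*Remark 4.1.* (1) By Theorem 3.3 and Corollary 4.1, the corrector result (1.2) holds throughout $\mathcal A_\omega$ if and only if $\omega$ is Dini. The criterion is unchanged if we also require symmetry and the same modulus in $y$. For example, if $\omega(r)=(\log1/r)^{-s}$ for small $r$, the condition is $s>1$.

(2) By (4.2), the function $\nabla u+\nabla_yu_1$ is not admissible, and the classical corrector gives the wrong cost already for $B=I$. As the $t_j$ are arbitrary, the error can grow as fast as we please along the sequence $\varepsilon_j$. □

A single inclusion shows that the order $D(\varepsilon)$ in Theorem 3.2 cannot be improved. In the next statement the coefficient depends on $\varepsilon$, but its constants $\alpha,\beta,L$ do not.

**Theorem 4.2.** *Let $\omega$ be Dini, $0<\varepsilon\le1$ and $\omega(\varepsilon)\le1/2$. There is a smooth $A\in\mathcal A_\omega$, with $\alpha=1/2$, $\beta=3/2$ and $L=1$, such that for every cell and every $f\in L^2(\Omega)$*

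$$[P_\varepsilon-P_\varepsilon^\flat]_{Y_\varepsilon^k}\ge cD(\varepsilon),\qquad\|\nabla u_\varepsilon-P_\varepsilon\nabla u\|_{2,\Omega}\ge cD(\varepsilon)\|\nabla u\|_{2,\Omega},$$

*where $c=c(N)>0$.*

*Proof.* Use Lemma 4.1 with $R=1/8$ and $\tau=c_0D(\varepsilon)/16$, and put $A(x,y)=I+\Sigma(1,y-x/\varepsilon)$. As in Step 3 above, $A_0=I$. By Lemma 4.1(b), $A_\varepsilon\equiv I$ and $P_\varepsilon\equiv e^\tau I$. In particular $u_\varepsilon=u$. Also $P^\flat_\varepsilon=I$ wherever $\|x/\varepsilon\|>1/8$. Both estimates follow from $e^\tau-1\ge\tau$. □

## 5. Reiterated homogenization

We again assume that there are no holes. Let $n\ge2$, and let the scales $\mu_k=\mu_k(\varepsilon)$ satisfy

$$\mu_1\to0,\qquad\mu_{k+1}/\mu_k\to0\quad(1\le k<n).$$

They need not be well separated. For a function $\Psi(x,y_1,\dots,y_n)$, write $\Psi_\varepsilon(x)=\Psi(x,x/\mu_1,\dots,x/\mu_n)$.

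Let $\mathcal A^n_\omega$ be the class of matrices $A(x,y_1,\dots,y_n)$ which satisfy (1.1), are periodic in each $y_k$ and measurable in $y_n$, and have modulus $L\omega$ in $(x,y_1,\dots,y_{n-1})$, uniformly in $y_n$, for some $L$.

Put $A^n=A$. Given $A^k(x,y_1,\dots,y_k)$, let $P^k$ be its corrector matrix in the variable $y_k$, with pointwise values defined as in §3. Then put

$$A^{k-1}=\int_YA^kP^k\,dy_k,\qquad\Pi=P^nP^{n-1}\cdots P^1.$$

Let $f_\varepsilon\rightharpoonup f$ in $L^2(\Omega)$. Let $u_\varepsilon,u\in H^1_0(\Omega)$ solve

$$-\operatorname{div}(A_\varepsilon\nabla u_\varepsilon)=f_\varepsilon,\qquad-\operatorname{div}(A^0\nabla u)=f.$$

By the theorem of Allaire and Briane [2], $u_\varepsilon\rightharpoonup u$ in $H^1_0(\Omega)$, and $\nabla u_\varepsilon$ has the $(n+1)$-scale limit

$$\nabla u+\sum_{k=1}^n\nabla_{y_k}u_k=\Pi\nabla u.$$

The corrector results of [2] and [12, Theorem 5.2] assume that the $u_k$ are regular. We replace this assumption by a sharp condition on the coefficients.

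**Theorem 5.1.** *The convergence $\|\nabla u_\varepsilon-\Pi_\varepsilon\nabla u\|_{2,\Omega}\to0$ holds for all $A\in\mathcal A^n_\omega$ and all data as above if and only if $\omega$ is Dini.*

*Proof.* Suppose that $\omega$ is not Dini. Choose a sequence along which $\mu_1\le1$ decreases strictly, and use these values as the $\varepsilon_j$ of Corollary 4.1. Regard the resulting matrix as a function of $(x,y_1)$ alone. Then $P^k=I$ for $k\ge2$, and the convergence fails.

Now suppose that $\omega$ is Dini. By the energy estimate (3.3), each $A^k$ with $k<n$ is uniformly elliptic and has modulus $C\omega$ in all its variables. For Dini coefficients, solutions of bounded energy have uniformly bounded and equicontinuous gradients in the interior (see, e.g., [8]). So for $k<n$ the matrices $P^k$ are bounded and equicontinuous in $y_k$. They are also continuous in the other variables with values in $L^2(Y)$. Hence $\Pi'=P^{n-1}\cdots P^1$ is bounded and jointly continuous.

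For small $\varepsilon$, the matrix

$$(x,y)\mapsto A\big(\mu_{n-1}x,\ \mu_{n-1}x/\mu_1,\ \dots,\ \mu_{n-1}x/\mu_{n-1},\ y\big)$$

belongs to $\mathcal A_\omega$ with constant $nL$. Apply Theorem 3.2 to it, with the parameter $\mu_n/\mu_{n-1}$, and scale back. Let $P_\varepsilon^{n,\flat}$ be obtained from $P^n_\varepsilon$ by freezing all arguments but the last at the corner of each cell of side $\mu_n$. We get

$$\|P^n_\varepsilon-P^{n,\flat}_\varepsilon\|_{p,\Omega}\le CD(\mu_n/\mu_{n-1})\to0,$$

$$\|P^n_\varepsilon\|_{p,\Omega}\le C,\qquad[P^n_\varepsilon]_{B(x,r)}\le C(1+\mu_n/r)^{1-\sigma}.$$

Thus $\Pi_\varepsilon=P_\varepsilon^n\Pi'_\varepsilon$ satisfies the hypotheses of Lemma 3.1 uniformly in $\varepsilon$.

Next consider a bounded function which is continuous in $(x,y_1,\dots,y_{n-1})$, uniformly in $y_n$. On a cell of side $\mu_n$ these arguments vary by $o(1)$. Freezing them shows that, after evaluation at the scales, the function is approximated in $L^2(\Omega)$ by its mollifications in $y_n$, as $\varepsilon\to0$. It is therefore an admissible test function for $(n+1)$-scale convergence. This applies to $(A+A^T)\Psi$ and $A\Psi\cdot\Psi$ for continuous $\Psi$. So (3.10) holds with $\Pi\nabla u$ in place of $P\nabla u$.

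Take $\Psi=P^{n,\delta}\Pi'\phi$, where $P^{n,\delta}$ is a mollification of $P^n$ in $y_n$ and $\phi\in C(\overline\Omega)^N$. As in the proof of (3.11), we obtain

$$\limsup_{\varepsilon\to0}\|\nabla u_\varepsilon-\Pi_\varepsilon\phi\|_{2,\Omega}\le C\|\nabla u-\phi\|_{2,\Omega}.$$

The last paragraph of the proof of Theorem 3.3 now applies with $\Pi_\varepsilon$ and $A^0$ in place of $P_\varepsilon$ and $A_0$. □
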